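# Sharing Working Rows Between Right-Hand Sides in Semi-Randomized Kaczmarz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-randomized Kaczmarz method of Wu and Chang for multiple right-hand sides draws $s$ rows per iteration and searches them separately for each right-hand side. This search dominates the cost. We ask what happens if one right-hand side, the *leader*, selects the working rows and the others, the *followers*, reuse them. For almost every leader, we show that all followers converge. Their rate, however, can be far worse than the rate $\rho$ of the randomized Kaczmarz method, which the leader always attains. With one working row per step, the worst-case mean-square rate of a follower is $\rho^{s}$, up to logarithmic factors. The guarantee holds even if an adversary picks the row from the sample. On suitable matrices with six columns, the greedy rule is this slow for almost every leader and follower. Without sampling, no rate in terms of conditioning exists: for any block size, followers can be arbitrarily slow on matrices of fixed size with condition number 3.

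## 1. Introduction

We study the consistent linear system
$$AX=B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times k_b},\tag{1.1}$$
where $A$ has full column rank. The rows $a_i^T$ of $A$ are scaled to unit length, and we put $\rho=\sigma_{\min}^2(A)/m$.

In [11], Strohmer and Vershynin proved that the randomized Kaczmarz method reduces the mean-square error by a factor $1-\rho$ per step. De Loera, Haddock and Needell [4] proposed to sample several rows and use the one with the largest residual. Jiang, Wu and Jiang [8] developed the related semi-randomized method. Sharper rates for adaptive rules were given in [5, 6], and a general convergence theory in [9]. These results concern the right-hand side whose residual drives the selection.

For (1.1), Wu and Chang [13] raised the problem of choosing working rows efficiently. Their Algorithm 5 shares the sample between the columns, but each column selects its own row. Greedy methods for matrix equations, such as those of Wang, Liu, Qu and Hochstenbach [12], use a common row, which they select from the residuals of all the columns. In Krylov methods it is standard to let one seed system do the adaptive work for the rest [2]. This suggests the following question.

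*Do the working rows selected for one right-hand side also solve the others, and how fast?*

To our knowledge, this question has not been studied. A leader in a special subspace may never need some rows, so the interesting case is a generic leader, such as the Gaussian test solutions of [13]. Suppose that $k$ working rows are selected from $s$ sampled rows. We prove the following.

1. For almost every leader, all followers converge (Theorem 3.1).
2. For every leader, followers have rate at least $(\rho-(s-k)/m)_+^{\,s-k+1}$ (Theorem 3.2).
3. For $s=m$, followers can be arbitrarily slow on well-conditioned matrices of fixed size, for almost every leader and follower (Theorem 4.1).
4. For $k=1$ and each $s\ge2$, the exponent $s$ is sharp, again for almost every leader and follower (Theorem 4.2).

The last statement is the main result. For example, taking the better of two rows for a random leader can lower the rate of the followers from $\rho$ to about $\rho^2$. In both counterexamples the greedy rule acts as a feedback controller. It removes one component of the leader's error by choosing between almost identical rows, and these choices do almost nothing for the followers. The idea of stabilization by coarse feedback is borrowed from control theory [3].

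Section 2 describes the methods. Section 3 proves the guarantees, Section 4 gives the counterexamples, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $A_J$ is the row submatrix indexed by $J$. We write $P_J=I-A_J^\dagger A_J$ for the orthogonal projector onto its kernel. "Almost every" refers to Lebesgue measure, and "almost surely" to the sampling.

## 2. Two semi-randomized Kaczmarz-type methods for multiple right-hand sides

### 2.1. Separate working rows

For a system $Ax=b$ with iterate $x_t$, the *score* of row $i$ is $|b_i-a_i^Tx_t|$. Algorithm 4 of [13] draws $s$ distinct rows uniformly at random and projects onto the $k$ equations with the largest scores. The case $s=m$ is Algorithm 3 of [13]. We break ties in favor of the smaller index, so the rows are totally ranked at each step.

Algorithm 5 of [13] applies this rule with $k=1$ to each column of (1.1). For dense rows, an iteration costs $O(nsk_b)$ operations.

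### 2.2. Shared working rows

Scoring only the first column gives the following method. For $k=1$ it costs $O(n(s+k_b))$ operations per iteration.

> **Algorithm 1.** A semi-randomized block Kaczmarz method with shared working rows.
>
> **Input:** $A$, $B$, $X_0$, and $1\le k\le s\le m$.
>
> **Output:** An approximate solution of (1.1).
>
> 1. For $t=0,1,\ldots$ until convergence do
> 2. Draw a simple random sample $\Omega_t$ of $s$ rows.
> 3. Let $J_t$ consist of the $k$ rows of $\Omega_t$ with the largest scores for the first column.
> 4. Set $X_{t+1}=X_t+A_{J_t}^\dagger(B_{J_t}-A_{J_t}X_t)$.
> 5. End for

Let $e_t$ be the error of the first column, the leader, and let $f_t$ be the error of any other column, a follower. Then
$$e_t=\Pi_te_0,\qquad f_t=\Pi_tf_0,\qquad \Pi_t=P_{J_{t-1}}\cdots P_{J_0}.$$
Both errors are nonincreasing in norm, since
$$\|P_Jy\|^2\le\|y\|^2-\max_{i\in J}(a_i^Ty)^2.\tag{2.1}$$
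Comparing the best sampled row with the first row drawn gives the usual bound
$$\mathbb E\|e_t\|^2\le(1-\rho)^t\|e_0\|^2.\tag{2.2}$$

The matrix $\Pi_t$ also has a meaning for a single system. Fix $t$ and the samples. Outside finitely many hyperplanes, the selected rows are locally constant in $e_0$, so $\Pi_t$ is the Jacobian of $x_t$ with respect to $x_0$. Our results therefore also describe how the derivatives of the iterates of Algorithms 3 and 4 of [13] converge.

## 3. Convergence of the method with shared working rows

### 3.1. Convergence for almost every leader

We use the following theorem of Práger [10] and of Amemiya and Andô [1]. If a sequence is formed from finitely many orthogonal projectors in $\mathbb R^n$, each occurring infinitely often, then its partial products converge to the orthogonal projector onto the intersection of their ranges.

**Theorem 3.1.** *Let $1\le k\le s\le m$. For every $e_0$ outside a countable union of proper subspaces, $\Pi_t\to0$ almost surely. Thus the rows selected for such a leader solve every consistent system with matrix $A$.*

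*Proof.* Let $\mathcal Q$ be the set of all finite products of the projectors $P_J$, $J\subseteq\{1,\dots,m\}$. This set is countable and does not depend on $e_0$. Take $e_0$ outside the kernels of its nonzero members.

After some time $t_0$, a run uses only blocks that it uses infinitely often. Let $J$ be their union. By the quoted theorem,
$$\Pi_t\to P_J\Pi_{t_0}\in\mathcal Q.$$
By (2.2) and monotonicity, $e_t\to0$ almost surely. Hence the limit annihilates $e_0$, and so it is zero. ∎

### 3.2. A rate for every leader

**Theorem 3.2.** *For all $e_0$ and $f_0$,*
$$\mathbb E\|f_t\|^2\le\left(1-\Big(\rho-\frac{s-k}{m}\Big)_+^{\,s-k+1}\right)^t\|f_0\|^2.$$
*The same bound holds for any rule that selects $k$ of the $s$ sampled rows on the basis of the past and the current sample.*

*Proof.* Condition on the past and normalize $\|f_t\|=1$. For $0\le x\le1$, let $N(x)$ be the number of rows with $(a_i^Tf_t)^2>x$. Then
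$$\int_0^1N(x)\,dx=\|Af_t\|^2\ge\rho m.$$
Only $s-k$ sampled rows are discarded, so $J_t$ contains one of the first $s-k+1$ rows drawn. The probability that all of these satisfy $(a_i^Tf_t)^2>x$ is at least $((N(x)-s+k)/m)_+^{s-k+1}$. By Jensen's inequality,
$$\mathbb E\max_{i\in J_t}(a_i^Tf_t)^2\ge\int_0^1\Big(\frac{N(x)-s+k}{m}\Big)_+^{s-k+1}dx\ge\Big(\rho-\frac{s-k}m\Big)_+^{s-k+1}.$$
Now apply (2.1). ∎

**Remark 3.3.** For special leaders, the exponent is sharp for every $k$. Fix a unit vector $\mathbf z\in\mathbb R^{k+2}$ and a small $\varepsilon$. Take $\varepsilon m$ copies of $\mathbf z$ as rows. Let the other rows be generic unit vectors close to a tight frame of $\mathbf z^\perp$, so that $\rho=\varepsilon$. Among these other rows, any $k+1$ are independent, and $A_JA_{J'}^T$ is invertible whenever $|J|=|J'|=k$.

Take $f_0=\mathbf z$ and a generic $e_0\in\mathbf z^\perp$. Until a copy of $\mathbf z$ is used, the follower does not move. The invertibility above keeps the leader nonzero during this time, so at most $\rho m+k$ rows have score zero. A copy of $\mathbf z$ is selected only if $s-k+1$ sampled rows have score zero. This has probability at most $\binom{s}{k-1}(\rho+k/m)^{s-k+1}$ per step.

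This example fails for a leader outside $\mathbf z^\perp$. Its $\mathbf z$-component soon dominates, and the neglected rows rise to the top of the ranking. In view of Theorem 3.1, one might expect generic leaders always to correct themselves in this way. The next section shows that they need not.

## 4. Slow convergence for almost every pair of right-hand sides

For convenience, the rows in this section are displayed before normalization.

### 4.1. Selecting from all the rows

Let $p_1,p_2\in\mathbb R^2$ be unit vectors with $p_1^Tp_2=q=4/5$, and let $0<\tau\le1/100$. Let $A_\tau\in\mathbb R^{5k\times3}$ consist of $k$ consecutive copies of each of the rows
$$\mathbf z=(0,0,1),\qquad(p_1,\pm\tau),\qquad(p_2,\pm\tau).$$
We call the last four rows *tilted*. The eigenvalues of $A_\tau^TA_\tau/k$ are
$$\frac{0.4}{1+\tau^2},\qquad 1+\frac{4\tau^2}{1+\tau^2},\qquad\frac{3.6}{1+\tau^2}.$$
Hence $A_\tau$ has condition number 3, and $\rho>1/13$.

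**Theorem 4.1.** *Run Algorithm 1 on $A_\tau$ with $s=m$. For almost every $(e_0,f_0)$ there is $C>0$ such that, for all $t$,*
$$\|e_t\|^2\le(12/13)^t\|e_0\|^2,\qquad\|f_t\|\ge C(1-48\tau^2)^t.$$

*Proof.* The first bound is (2.2). Each block consists of $k$ copies of one row, so we may take $k=1$.

*Step 1: areas.* The first step, with row $a$, leaves a parallelogram spanned by $e_1,f_1$ of area $|\det(a,e_0,f_0)|$. A step with row $a'$ that follows a step with row $a$ multiplies the area by $|a^Ta'|$. No two rows are orthogonal. Hence, for almost every pair, the area never vanishes.

*Step 2: one tilted step.* Write the leader as $(y,z)$, and put $R_j=p_j^Ty$. Label the indices so that $R=|R_j|\ge|R_l|$. The best tilted row is $(p_j,\sigma\tau)$ with $\sigma zR_j\ge0$. Using it gives
$$|z'|=\frac{\big||z|-\tau R\big|}{1+\tau^2},\qquad |R_j'|=\tau|z'|,\qquad R_l'=R_l-q\,\frac{R_j+\sigma\tau z}{1+\tau^2}.\tag{4.1}$$
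Call the leader *aligned* if $|R_l|\le R/10$.

*Step 3: almost every leader becomes aligned.* If the leader is not aligned after a tilted step, then $R<10\tau|z|$, so $\mathbf z$ is selected next. A leader that never becomes aligned therefore alternates between $\mathbf z$ and tilted rows.

At the times when $z=0$, consider $\vartheta=R_l/R_j\in[-1,1]$. Its next value is whichever of $\varphi(\vartheta)$ and $1/\varphi(\vartheta)$ lies in $[-1,1]$, where
$$\varphi(\vartheta)=\big((1+\tau^2)\vartheta-q\big)/\tau^2.$$
Let $\mathcal N$ be the set of values whose whole orbit has modulus greater than $1/10$. Then $\mathcal N\subseteq\varphi^{-1}(\mathcal N\cup1/\mathcal N)$, and $|1/\mathcal N|\le100|\mathcal N|$. Thus $|\mathcal N|\le101\tau^2|\mathcal N|$, and $\mathcal N$ is null. The leader after the first use of $\mathbf z$ is the image of $e_0$ under one of finitely many linear maps onto the plane $z=0$. So the leaders that never become aligned form a null set.

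*Step 4: an aligned leader stops using $\mathbf z$.* Put $w=|z|/R$. A tilted row is selected only if $w\le2$. For an aligned leader, (4.1) then gives
$$0.69R\le|R_l'|\le0.92R,\qquad|R_j'|\le0.02R.$$
Hence alignment persists, and the two indices exchange roles. A step with $\mathbf z$ also preserves alignment. Moreover, in a tilted step,
$$w\le2\tau\ \Rightarrow\ w'\le2\tau,\qquad\qquad w\ge20\tau\ \Rightarrow\ w'\ge1.03w.$$
Using $\mathbf z$ sets $w=0$, and $\mathbf z$ is not selected while $w\le2\tau$. So $\mathbf z$ is used at most once after alignment. Once all remaining steps are tilted, we always have $w<20\tau$, since otherwise $w$ would grow beyond 2.

*Step 5: the follower.* For large $t$ we now have $|R_l|=\tau|z|\le20\tau^2R$. By (4.1), $R'\le q(1+45\tau^2)R$, so
$$\|e_t\|\le C_1\big(q(1+45\tau^2)\big)^t.$$
Consecutive rows have different planar parts. Each step therefore multiplies the area by at least $(q-\tau^2)/(1+\tau^2)\ge q(1-3\tau^2)$. Since $\|f_t\|$ is at least the area divided by $\|e_t\|$, the result follows. ∎

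### 4.2. Selecting from a simple random sample

With a small sample, the preceding mechanism meets two obstacles. The controlling rows must be compared with each other often, so many rows must have almost equal scores. Yet after one of them is used, very few rows may score below $\mathbf z$, which rules out using many copies of one row.

We resolve this by placing the controlling rows on a narrow circular cone. Their scores agree, up to the sign of the tilt, whenever two auxiliary coordinates vanish. Other rows repeatedly make those coordinates vanish.

**Theorem 4.2.** *Let $k=1$ and $s\ge2$. There are matrices with six columns and arbitrarily small $\rho>0$ with the following property. For almost every $(e_0,f_0)$ there is $C>0$ such that, for all $t$,*
$$C\exp\!\big(-t\rho^s\log^{13s}(1/\rho)\big)\le\mathbb E\|f_t\|^2\le\exp(-t\rho^s/2)\,\|f_0\|^2.$$

*Proof.* *Step 1: the matrix.* Let $K$ be a sufficiently large integer and $\ell=\lceil\log K\rceil$. Put
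$$\mu=K^{-1},\quad\varepsilon=\mu^s,\quad m=2\varepsilon^{-2s},\quad\kappa=\ell^{-6},\quad\lambda=\sqrt{(1-\kappa^2)/2},$$
$$T=\ell^2/\varepsilon,\quad M=\ell^3,\quad W=\ell^8,\quad N=\left\lfloor\frac{(5\varepsilon)^{-s}}{20T}\right\rfloor,\quad L=NT.$$
For large $K$ we have $K\le N\le e^{s^2\ell}$.

After fixing $K$, choose positive numbers $\theta$, $\alpha$, $\beta=\alpha\theta$ and $\gamma$, in this order. Each of $\theta,\alpha,\gamma$ is taken sufficiently small in terms of everything chosen before it. Constants in $O(\cdot)$ depend only on $s$ and $K$, while $o(1)$ refers to $K\to\infty$.

Denote the coordinates of $\mathbb R^6$ by $(u,h,c,d_1,d_2,z)$, and the coordinate vectors by the same letters in bold. The rows are as follows.

| Type | Rows | Number |
|---|---|---|
| background | $\mathbf h+(i\theta/m)\mathbf u$ | $i=1,\dots,m-\mu m-4\varepsilon m-2s$ |
| loading | $\kappa\mathbf u+\lambda(\mathbf d_1+\mathbf d_2)+\alpha_i\mathbf c$ | $i=1,\dots,\varepsilon m$ |
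| cleaning | $\mathbf d_1$, $\mathbf d_2$ | $\varepsilon m$ copies each |
| steering | $\mathbf c+\beta(\mathbf d_1\cos\psi_i+\mathbf d_2\sin\psi_i)\pm\gamma\mathbf z$ | $i=1,\dots,\mu m/2$, both signs |
| $\mathbf z$-rows | $\mathbf z$ | $\varepsilon m$ copies |
| reset | $\mathbf h$, $\mathbf c$ | $s$ copies each |

Here $\alpha_i=\alpha(1+i/m)$ and $\psi_i=i/m$.

At $\theta=\alpha=\beta=\gamma=0$, we have $\|Ae\|^2/m\ge\varepsilon Q$, where
$$Q=h^2+c^2+z^2+d_1^2+d_2^2+(\kappa u+\lambda d_1+\lambda d_2)^2.$$
Cauchy–Schwarz gives $\kappa^2u^2\le2Q$, so $\|e\|^2\le3Q/\kappa^2$. By continuity, and by testing with $\mathbf z$,
$$\varepsilon\kappa^2/4\le\rho\le2\varepsilon.\tag{4.2}$$
In particular $m\rho\to\infty$, and Theorem 3.2 gives the upper bound of the theorem.

We can *force* a step to be a loading step, a steering step, or a step with any one of $\mathbf d_1,\mathbf d_2,\mathbf z,\mathbf h,\mathbf c$. This means requiring the entire sample to consist of such rows, an event of probability at least $m^{-s}$.

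Call a pair $(e,f)$ *standard* if both vectors lie in $\operatorname{span}(\mathbf u,\mathbf z)$ and the leader satisfies
$$u\ne0,\qquad|z|\le\gamma\alpha\kappa W|u|.$$
For such a pair, define $\xi$ by $f-\xi\mathbf z\in\operatorname{span}(e)$. Then $\|f\|\ge|\xi|/2$. Steps 2–7 prove the following.

**Claim.** *From a standard pair, with probability at least $m^{-5s}/2$, the pair is standard again after $L+5$ steps, and $|\xi|$ has decreased by at most a factor 2.*

The selection is invariant under scaling the leader, so assume $u=1$. Force one loading step. Then let the method run freely for $N$ *stages* of $T$ steps each.

*Step 2: deterministic estimates.* Consider any sequence of at most $L+1$ steps that begins with a loading step and uses no $\mathbf z$-row or reset row. Setting $\theta=\alpha=\beta=\gamma=0$ in these rows and starting from $\mathbf u$ gives a trajectory $(U,0,0,D_1,D_2,0)$. The projectors depend smoothly on the parameters, so
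$$(u,h,d_1,d_2)=(U,0,D_1,D_2)+O(\theta).$$

Put $R=\kappa U+\lambda(D_1+D_2)$. A loading step subtracts $\kappa R$ from $U$ and $\lambda R$ from each $D_j$, after which $R=0$. A cleaning step sets one $D_j$ to zero. Other steps do not change these quantities. By induction,
$$R\ge0,\qquad D_j\le0,\qquad\kappa U=R+\lambda|D_1|+\lambda|D_2|.\tag{4.3}$$
Hence a loading step multiplies $U$ by a factor in $[1-\kappa^2,1]$. In particular $U\ge(1-\kappa^2)^{L+1}$, and $u\ge U/2$ for small $\theta$.

A loading step subtracts $\alpha_i(R+O(\theta))$ from $c$. For a steering step, put
$$r_i=c+\beta(d_1\cos\psi_i+d_2\sin\psi_i),\qquad\omega=1+\beta^2+\gamma^2.$$
It gives $c'=c-(r_i\pm\gamma z)/\omega=O(\beta)$ and
$$z'=(1-\gamma^2/\omega)z\mp\gamma r_i/\omega.\tag{4.4}$$
No other step changes $c$ or $z$. Let $S\ge0$ be the sum of $(1+i/m)R$ over the loading steps since the last steering step, or since the start if there has been none. Here $R$ is evaluated just before each loading step. Then
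$$c=-\alpha S+O(\alpha\theta),\qquad r_i=-\alpha S+O(\alpha\theta),\qquad z=O(\gamma).\tag{4.5}$$

*Step 3: selection probabilities.* The numbers $h+i\theta u/m$ form an arithmetic progression, so at most one has modulus below $\theta u/(2m)$. Steering rows and $\mathbf z$-rows have scores $O(\alpha)$. They are therefore outranked by all background rows except possibly one. At each free step, the following hold conditionally on the past.

**(a)** A non-background row is selected with probability at most $(5s+2)\varepsilon$. Indeed, one of two things must happen. The sample may meet the at most $5\varepsilon m$ rows that are neither background nor steering rows, which has probability at most $5s\varepsilon$. Otherwise it must lie among the steering rows and one background row, which has probability at most $(\mu+1/m)^s\le2\varepsilon$.

**(b)** A steering row is selected with probability at least $(\mu-s/m)^s\ge\varepsilon/2$.

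**(c)** If $R\ge\kappa U/5$, a loading row is selected with probability at least $2^{1-s}\varepsilon$. The same holds for $\mathbf d_j$ if $|D_j|\ge\kappa U/5$. Indeed, background scores are $O(\theta)$, so it suffices to draw one such row and then $s-1$ background rows.

To bound the probability of a $\mathbf z$-row, let $\bar e$ be the trajectory from $\mathbf u$ along the same rows with only $\gamma$ set to zero. Then $e=\bar e+O(\gamma)$. Loading and steering steps give, respectively,
$$\bar c'=\frac{\bar c-\alpha_i(\kappa\bar u+\lambda\bar d_1+\lambda\bar d_2)}{1+\alpha_i^2},\qquad
\bar c'=\frac{\beta^2\bar c-\beta(\bar d_1\cos\psi_i+\bar d_2\sin\psi_i)}{1+\beta^2}.$$
The forced first step makes $\bar c\ne0$. A nonzero trigonometric polynomial of degree at most one has at most two zeros per period. So, while $\bar c\ne0$, at most one loading row and four steering rows can make $\bar c'=0$. Call these rows *exceptional*.

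For the same reason, while $\bar c\ne0$, at most two of the numbers $\bar r_i$ vanish. There are only finitely many row sequences under consideration. The nonzero values $|\bar r_i|$ thus have a positive lower bound independent of $\gamma$. For small $\gamma$, all but four steering rows consequently outrank the $\mathbf z$-rows. Selecting a $\mathbf z$-row requires the whole sample to lie in a set of at most $4\varepsilon m+2s+5\le5\varepsilon m$ rows. This proves:

**(d)** While $\bar c\ne0$, a $\mathbf z$-row is selected with probability at most $(5\varepsilon)^s$.

*Step 4: failures.* We stop the run and declare a *failure* in any of the following cases:

- A $\mathbf z$-row or reset row is selected. In this case we stop before applying it.
- An exceptional row has been used.
- The current stage has contained $M$ non-background steps.
- A stage ends without containing a steering step.

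By (a), (b) and (d), the probability of failure is at most
$$L\left((5\varepsilon)^s+\frac{s(2s+5)}m\right)+N\left(\Big(\frac{e(5s+2)}{\ell}\Big)^{\ell^3}+e^{-\ell^2/2}\right)\le\frac1{20}+o(1).\tag{4.6}$$

*Step 5: the drift over one stage.* Let $Z_j$ be the value of $|z|/(\gamma\alpha\kappa U)$ at the end of stage $j$, or at the moment of stopping if that stage fails. After the forced step, $Z_0\le W+1$. We show that there is $\delta\in(0,1)$, depending only on $s$, with the following property. If no failure has occurred and $Z_j\le2W$, then
$$|Z_{j+1}-Z_j|\le5M,\qquad\text{and}\qquad \mathbb E[Z_{j+1}-Z_j\mid\text{past}]\le-\delta\ \text{ when }Z_j\ge5M.\tag{4.7}$$

Let $U_0$ be the value of $U$ at the start of stage $j+1$. During this stage, measure $z$ in units of $\gamma\alpha\kappa U_0$. By (4.4) and (4.5), a steering step moves $z$ by $S/(\kappa U_0)+O(\theta)$ units.

Each loading step contributes to $S$ at no more than one steering step. The preceding stage, if there is one, contained a steering step. So at most $2M$ loading steps contribute, each by at most $2\kappa U_0(1-\kappa^2)^{-M}$. The total movement is therefore at most $(4+o(1))M$ units.

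Changing the unit from $U_0$ to $U$ at the end alters the result by at most $2\kappa^2M(2W+5M)=o(1)$. This proves the first part of (4.7). It also shows that $z$ keeps its sign throughout the stage when $Z_j\ge5M$, which we now assume.

The row in position $i$ from the bottom of the ranking is selected with probability
$$\binom{i-1}{s-1}\Big/\binom ms,\tag{4.8}$$
which is nondecreasing in $i$. The two steering rows with index $i$ have scores $|r_i\pm\gamma z|/\sqrt\omega$. By (4.4), both first shrink $z$ by the factor $1-\gamma^2/\omega$. The one with the larger score then moves $z$ toward zero by $\gamma|r_i|/\omega$, and the other moves it away by the same amount. Hence *every step has a nonpositive expected effect on $|z|$.*

Call the leader *ready* if $d_1=d_2=0$ and $S\ge\kappa U_0/3$. Then all the $r_i$ equal $c$, and $\gamma|c|/\omega$ is at least $1/4$ unit. The $m'=\mu m/2$ favorable steering rows all outrank the $m'$ unfavorable ones. Matching the two groups in order of rank, matched rows are at least $m'$ positions apart. Since $\binom{i+m'}{s-1}-\binom i{s-1}\ge\binom{m'}{s-1}$, (4.8) shows that the two groups' selection probabilities differ by at least
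$$m'\binom{m'}{s-1}\Big/\binom ms\ge s\Big(\frac{m'-s}{m}\Big)^s\ge2^{-s}\varepsilon.$$
So a step from a ready state lowers $|z|$ by at least $2^{-s}\varepsilon/4$ units in expectation.

A ready state can be reached by three or four steps, each satisfying the condition in (c).

- If $R\ge\kappa U_0/3$, use a loading row. Then $S\ge\kappa U_0/3$, and both $|D_j|\ge\lambda\kappa U_0/3\ge\kappa U/5$. Now use $\mathbf d_1$ and $\mathbf d_2$.
- Otherwise, (4.3) gives $\lambda|D_j|\ge\kappa U_0/3$ for some $j$. Using $\mathbf d_j$ leads to the first case.

Intervening background steps affect neither these conditions nor readiness. Let $i\in\{3,4\}$ be the number of steps needed. Consider the event that the first $1/\varepsilon$ steps of the stage consist of these $i$ steps, with a nonexceptional loading row, and of background steps, and that the next $1/\varepsilon$ steps are all background steps. By (a) and (c), its probability is at least
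$$\binom{1/\varepsilon}{i}(2^{-s}\varepsilon)^i\big(1-(5s+2)\varepsilon\big)^{2/\varepsilon}\ge p,$$
where $p>0$ depends only on $s$. No failure occurs during these steps. The expected number of steps taken from a ready state is thus at least $p/\varepsilon$. Summing the conditional expectations over the stage gives a drift of at most $-2^{-s}p/4+o(1)$. This proves (4.7) with $\delta=2^{-s}p/5$.

*Step 6: control over all stages.* We use the exponential drift argument of Hajek [7]. Put $\nu=\delta/(50M^2)$. Let $Y_j=e^{\nu Z_j}$ if there has been no failure through stage $j$ and $Z_i\le2W$ for all $i<j$. Otherwise let $Y_j=0$.

Using (4.7) and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E[Y_{j+1}\mid\text{past}]\le(1-\nu\delta/2)Y_j+2.$$
The term 2 covers the case $Z_j<5M$, in which $Y_{j+1}\le e^{10\nu M}\le2$. Therefore
$$\mathbb EY_j\le(1-\nu\delta/2)^je^{\nu(W+1)}+\frac4{\nu\delta}.$$
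Since $\nu W=\delta\ell^2/50$ and $K\le N\le e^{s^2\ell}$, Markov's inequality gives
$$\sum_{j\le N}\Pr(Y_j>e^{2\nu W})+\Pr(Y_N>e^{\nu W/2})=o(1).$$
Together with (4.6), this shows that with probability at least $1/2$ there is no failure and $Z_N\le W/2$.

*Step 7: return to a standard pair.* On this event, force four steps with $\mathbf h,\mathbf c,\mathbf d_1,\mathbf d_2$. They put both errors in $\operatorname{span}(\mathbf u,\mathbf z)$ without changing $u$ or $z$. Since $u\ge U/2$, the pair is standard. Five steps have been forced in all, so the total probability is at least $m^{-5s}/2$.

Let $\Phi$ be the product of the $L+5$ projectors used. Each moves $\mathbf z$ by at most $\gamma$. By telescoping,
$$\|\Phi\mathbf z-\mathbf z\|\le(L+5)\gamma\le1/4.$$
Write $\Phi\mathbf z=\phi_1\mathbf u+\phi_2\mathbf z$. The new leader has $|z/u|\le1$, and the new value of $\xi$ is $\xi(\phi_2-\phi_1z/u)$. Its modulus is at least $|\xi|/2$. This proves the Claim.

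*Step 8: arbitrary initial errors.* Let $(u_0,c_0)$ and $(\tilde u_0,\tilde c_0)$ be the $(u,c)$-coordinates of $e_0$ and $f_0$. Almost every pair satisfies
$$u_0\ne0,\qquad u_0\tilde c_0\ne\tilde u_0c_0.$$
Force steps with $\mathbf z,\mathbf h,\mathbf d_1,\mathbf d_2$, which leave only these two coordinates. On the resulting plane, the forced sequence (steering, $\mathbf d_1,\mathbf d_2,\mathbf z$) fixes $u$ and multiplies $c$ by $1-1/\omega\in(0,1)$. Repeat it sufficiently often, and then force (steering, $\mathbf d_1,\mathbf d_2,\mathbf c$). The errors become
$$u_0\mathbf u+\chi c_0\mathbf z\qquad\text{and}\qquad\tilde u_0\mathbf u+\chi\tilde c_0\mathbf z,$$
where $|\chi|>0$ is as small as we wish. Thus, at a fixed time $t_0$ and with positive probability, the pair is standard with a fixed $|\xi|>0$.

Applying the Claim $j$ times gives
$$\mathbb E\|f_{t_0+j(L+5)}\|^2\ge C_0\,(m^{-5s}/8)^j$$
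for some $C_0>0$. By monotonicity, $\mathbb E\|f_t\|^2\ge Ce^{-\Gamma t}$ for all $t$, where
$$\Gamma=\frac{5s\log m+\log8}{L+5}\le C_s\,\varepsilon^s\ell\le4^sC_s\,\rho^s\ell^{12s+1}.$$
Here $C_s$ depends only on $s$, and the last inequality uses (4.2). For large $K$, (4.2) also gives $\ell\le\log(1/\rho)$, and we have $4^sC_s\le\ell^{s-1}$. Hence $\Gamma\le\rho^s\log^{13s}(1/\rho)$, as required. ∎

## 5. Conclusions

The rows selected for one generic right-hand side solve all the others, but they need not solve them at a comparable rate. With one working row and a fixed sample size $s$, the worst-case mean-square rate is $\rho^{s+o(1)}$ as $\rho\to0$. A random leader therefore gives the same exponent as an adversary. With a full scan, even the size and the condition number together give no rate.

There is a simple safeguard. If each block also contains one uniformly random row that is not subject to the ranking, then (2.1) gives every follower the rate $\rho$.

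Our lower bounds concern specially constructed matrices and make no prediction for typical data. For $k\ge2$ and a fixed sample size, we proved that the exponent $s-k+1$ is sharp only for special leaders. Its sharpness for generic leaders remains open, as does the effect of using several leaders.
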